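# Kolmogorov's Superpositions with Differentiable Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kolmogorov's formula $f(\mathbf x)=\sum_{q=1}^m\Phi_q(\sum_{p=1}^n\psi_{pq}(x_p))$ can be realized exactly with differentiable functions when $f$ is sufficiently smooth. For each $n\ge2$ we construct large integers $m$ and $s$, depending only on $n$, and fixed inner functions $\psi_{pq}$ that are differentiable everywhere with bounded derivatives, though not monotonic in general. Every $f$ of class $C^s$ on the unit cube then has continuously differentiable outer functions $\Phi_q$, which depend linearly on $f$. The same inner functions represent every continuous function with continuous outer functions. We also show that no fixed continuous inner functions give continuously differentiable terms for all polynomials, and that strictly increasing singular inner functions admit only constant differentiable terms.*

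**Keywords**—Superpositions, Kolmogorov, Representation of multivariate functions, Differentiability, Ridge functions.

## 1. INTRODUCTION

Fix $n\ge2$ and put $\mathcal E=[0,1]$. Kolmogorov (1957) found continuous inner functions $\psi_{pq}$ such that every continuous $f:\mathcal E^n\to\mathbb R$ can be written as

$$f(\mathbf x)=\sum_{q=1}^m\Phi_q\circ\xi_q(\mathbf x),\qquad \xi_q(\mathbf x)=\sum_{p=1}^n\psi_{pq}(x_p),\tag{1}$$

with $m=2n+1$ and continuous outer functions $\Phi_q$. We call the functions $\Phi_q\circ\xi_q$ the *terms*.

Sprecher (1997, Section 6) asked which $f$ can be obtained with differentiable terms. He distinguished three cases: the partial derivatives of the terms exist, are bounded, or are continuous. He also showed that with a singular inner function, no non-constant $C^1$ function has differentiable outer functions with bounded derivatives.

Earlier work improves one layer of eqn (1) at a time, or gives up exactness. The inner functions can be Lipschitz (Fridman, 1967; Actor & Knepley, 2017), but they cannot be $C^1$, even for polynomial targets and any fixed $m$ (Vitushkin & Henkin, 1967). Schmidt-Hieber (2021) transfers Hölder regularity to the outer function by using a discontinuous inner function. Lai and Shen (2021) obtain approximation rates under the assumption that the outer function is Lipschitz. Song et al. (2025) use $C^2$ functions in both layers, but their formula is approximate and its number of terms grows with the accuracy. Lack of smoothness is a main ground on which Girosi and Poggio (1989) called the theorem irrelevant to networks.

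We prove that both layers can be differentiable at once.

**THEOREM 1**

*For every $n\ge2$ there are integers $m,s$ and functions $\psi_{pq}:\mathcal E\to\mathbb R$, differentiable at every point and with bounded derivatives, such that:*

*(a) Every $f\in C^s(\mathcal E^n)$ satisfies eqn (1) with $\Phi_q\in C^1(\mathbb R)$. The maps $f\mapsto\Phi_q$ are linear, and $\|\Phi_q\|_{C^1}\le C(n)\|f\|_{C^s}$.*

*(b) Every $f\in C(\mathcal E^n)$ satisfies eqn (1) with continuous $\Phi_q$.*

In part (a), every term is differentiable everywhere and has bounded gradient. Thus all sufficiently smooth functions are obtainable in Sprecher's first two cases. The next theorem rules out the third case, and shows that singular inner functions had to be abandoned.

**THEOREM 2**

*Let $n\ge2$, and let all outer functions be continuous.*

*(a) For any continuous $\xi_1,\dots,\xi_m$, some polynomial has no representation (1) with all terms of class $C^1$.*

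*(b) If the $\psi_{pq}$ are continuous, strictly increasing and singular, then every term with finite partial derivatives at all points is constant.*

The difficulty in Theorem 1 comes from having only two layers. An outer function can serve as a table of local values of $f$ only where its argument is nearly constant. By the chain rule, however, the gradient of $f$ must come from arguments that vary. There is no later layer in which a tabulated value could be multiplied by a variable.

We take the inner functions from the coordinates of a single curve, built in stages, and use two devices. A *table* makes the remainder extremely small on the current curve, but leaves it with a gradient across the curve. We expand this gradient in products of functions of one variable. A *multiplier* then removes one product at each stage, while the others wait. The central point, Lemma 3, is a conservation law that allows a waiting product only polynomial growth.

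The table descends from Kolmogorov's separation of cubes, and the iteration on remainders follows Lorentz (1966) and Sprecher (1997). Corrections on widely separated scales go back to Nash (1954). The multiplier was suggested by the local decoding of the Hadamard code (see Katz & Trevisan, 2000). The derivative of the limit curve is built in the spirit of Zahorski's examples (see Bruckner, 1994).

Sections 2 and 3 describe the construction, and Section 4 proves Theorem 1. Section 5 contains remarks, and Section 6 proves Theorem 2.

## 2. COORDINATES, SCALES AND GATES

We regard $\mathcal E$ as an arc of $\mathbb T=\mathbb R/10\mathbb Z$ and use the maximum norm for vectors. For a curve $z:\mathbb T\to\mathbb R^D$, write $\mathbf z(\mathbf x)=(z(x_1),\dots,z(x_n))$.

**DEFINITION 1**

Let $w_p=(w_{p,0},\dots,w_{p,D})=(x_p,z_p)$. A *ridge sum* is an expression

$$\sum_{\mathbf r}\Phi_{\mathbf r}(r_1\cdot w_1+\dots+r_n\cdot w_n),$$

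where the $r_p$ are integer vectors whose entries are bounded by a constant depending only on $n$. Its *cost* is $\sum_{\mathbf r}\|\Phi_{\mathbf r}\|_{C^1(\mathbb R)}$.

The substitution $z_p=z(x_p)$ turns a ridge sum into the right side of eqn (1), with inner functions $r_p\cdot(x,z(x))$.

**DEFINITION 2**

Let $D=12(10n+304)$. Divide the coordinates of $\mathbb R^D$ into 12 *units*. Each unit consists of:

- 12 *gates*;
- two *fast channels* $d,d^*$;
- five *multiplier benches*, each with channels $a_1,\dots,a_n,h',h''$ and 52 coefficient channels;
- five *table benches*, each with channels $t_1,t_2,t_3,y_0,\dots,y_n$.

Every gate or channel is one coordinate. Each gate forms a *block* by itself. The remaining coordinates of a unit form one more block, its *work block*.

Put

$$\nu=12n+65,\qquad s_0=n(D+1)\nu,\qquad A=s_0+4,\qquad s=A^9.$$

Stage $k$ uses the numbers

$$\delta=k^{-2},\quad \epsilon=\delta^3,\quad \lambda=3^{-A^{5k}},\quad \ell=\lambda^A,\quad\tau=\ell^A,\quad\kappa=\tau^A,\quad\rho=\kappa^A.$$

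We usually omit the index $k$ and mark the next stage by $+$. Thus $\lambda^+=\rho^A$ and $\rho^+=\lambda^s$. Constants $C$, and those in $O(\cdot)$, depend only on $n$. The first stage $k_0$ is chosen after these constants, so large that all the inequalities below hold for $k\ge k_0$.

Fix smooth functions $\varphi,\omega:\mathbb R\to[0,1]$ with

$$\operatorname{supp}\varphi\subset[-\tfrac34,\tfrac34],\quad \sum_{j\in\mathbb Z}\varphi(t-j)^s=1,\quad \omega=1\text{ on }[-1,1],\quad\operatorname{supp}\omega\subset[-2,2].$$

For a point $v$ of a grid of mesh $\eta$, put $\varphi_v(x)=\varphi((x-v)/\eta)$, $\omega_v(x)=\omega((x-v)/\eta)$ and $\vartheta_v=\varphi_v^s$.

Fix also smooth functions $S,S_*$ that change sign under $t\mapsto t+1$, with $S(t)=t$ and $S_*(t)=1$ for $|t|\le0.4$.

We need two 1-periodic densities. Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Rescale a fixed smooth probability density so that its support is $[-\delta^2,\delta^2]$. Let $\chi^*$ be its periodization, and let $g$ be its convolution with $\min\{1,(3\delta^2/\|t\|)^{1/2}\}$. Put

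$$\chi=\frac{1-g}{\int_0^1(1-g)},\qquad \sigma(t)=\int_0^t(\chi-1),\qquad\sigma^*(t)=\int_0^t(\chi^*-1).$$

The functions $\sigma,\sigma^*$ are periodic and bounded by 1. The supports of $\chi$ and $\chi^*$ are at least $\delta^2$ apart. Moreover,

$$0\le\chi=1-g+O(\delta),\qquad 0\le\chi^*\le C\delta^{-2},\qquad \frac1h\int_t^{t+h}g\le Cg(t)\quad(h\ne0).\tag{2}$$

For the last estimate, note that $g(t)$ is comparable to $\min\{1,\delta\|t\|^{-1/2}\}$. If $|h|\le\|t\|/2$, the integrand is at most $Cg(t)$. Otherwise the average is at most both 1 and $C\delta\min\{|h|,1\}^{-1/2}$.

**LEMMA 1**

*Let $N\ge2$ and $\iota$ be integers, and let $\varpi_N=\exp(2\pi\sqrt{-1}/N)$. There is an operator*

$$\mathcal G_h^{N,\iota}\Phi(y)=\sum_{j=0}^{Ns-1}q_j\Phi(y+jh),$$

*with real coefficients if $N=2$, that has the following property. If $\Phi(y+\Pi)=\varpi_N\Phi(y)$ and $h=\iota'\Pi+u$ with $\iota'\in\mathbb Z$, then*

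$$\mathcal G_h^{N,\iota}\Phi=\mathbf 1_{\{\iota'\equiv\iota\ (\mathrm{mod}\ N)\}}\Phi+O_N\big(|u|^s\|\Phi^{(s)}\|_\infty\big).$$

*Proof*

For each residue $a$ modulo $N$, solve the Vandermonde system

$$\sum_{j\equiv a}q_j=N^{-1}\varpi_N^{-a\iota},\qquad\sum_{j\equiv a}q_jj^e=0\quad(1\le e<s).$$

Then apply Taylor's formula to $\sum_jq_j\varpi_N^{j\iota'}\Phi(y+ju)$. ■

For an $n$-tuple $\mathbf G$ of benches, let $\mathcal M_{\mathbf G}$ be the product of the operators $\mathcal G^{2,1}_{z_{p,i}}$, over all $p$ and all gates $i$ of the unit containing $G_p$. We also use

$$\Delta_h\Phi(y)=\Phi(y+h)-\Phi(y),\qquad \mathcal D_h\Phi(y)=\Phi(y+h)-\Phi(y-h).$$

All these operators commute.

**DEFINITION 3**

A *field* is a map $\mathbb T^n\to(\mathbb R^D)^n$. An *atom* is a field whose components vanish except for one, the $p_0$th, which has the form

$$\beta(x_{p_0})\prod_{p\ne p_0}u_p(x_p),\qquad \beta:\mathbb T\to\mathbb R^D,\quad |u_p|\le1.$$

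It is *elementary* if $\beta=u_{p_0}e_i$, where $e_i$ is a coordinate vector and $|u_{p_0}|\le1$.

At stage $k$, a field depending linearly on $f$ has *size at most $a$* if it equals $\sum_{j\ge1}\alpha_j(f)F_j$, where:

- the $F_j$ are elementary atoms independent of $f$, whose factors have Lipschitz constants at most $Cj/\rho$;
- the $\alpha_j$ are linear, and $|\alpha_j(f)|\le aj^{-\nu}$ for all $f$ normalized as in Section 3.

A matrix function $L(x)$ acts on a field by applying $L(x_p)$ to its $p$th component.

**LEMMA 2**

*(a) A sum of $N$ fields of size at most $a$ has size at most $N^\nu a$.*

*(b) A fixed matrix function whose entries are bounded by $M$, with Lipschitz constants at most $CM/\rho$, multiplies size by at most $CM$.*

*(c) Let $X_p$ be a cube of bounded side and dimension at most $D$, or its product with $\mathbb T$. Let $G:\prod X_p\to(\mathbb R^D)^n$ be linear in $f$, with $\|G\|_{C^{s_0}}\le a$. Let $y_p:\mathbb T\to X_p$ and $u_p:\mathbb T\to[-1,1]$ be independent of $f$, with Lipschitz constants at most $C/\rho$. Then*

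$$G(y_1(x_1),\dots,y_n(x_n))\prod_pu_p(x_p)$$

*has size at most $Ca$. It suffices that $y_p$ be defined on an arc containing the support of $u_p$.*

*Proof*

For (a), interleave the series. For (b), split each image atom into its $D$ coordinates and use (a).

For (c), extend $G$ by a bounded linear operator to a periodic function, and expand it in products of sines and cosines, ordered by frequency. Only finitely many different cubes will be used, so the extension constants are uniform. If the $j$th frequency has norm $r$, then $r\le j\le C(1+r)^{n(D+1)}$. Its coefficient is at most $Ca(1+r)^{-s_0}\le Caj^{-\nu}$. ■

## 3. THE IMPLEMENTATION OF $\psi_{pq}$ AND $\Phi_q$

**NOTE**

Extend $f$ to $\mathbb T^n$ by a bounded linear operator. Every operation on $f$ will be linear, so we may assume $\|f\|_{C^s}\le\rho_{k_0}$.

Stage $k$ starts with a smooth curve $z$, a smooth splitting $z'=c+b$, and a closed set $K_Q\subset\mathbb T$ for each block $Q$. These do not depend on $f$. A coordinate of $Q$ is *free* at $x$ if $x\notin K_Q$. For a unit $U$, let $K_U$ be the union of the sets $K_Q$ over its blocks.

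There is also a remainder $R(\mathbf x,\mathbf z)$ on $(\mathbb T\times\mathbb R^D)^n$, equal to $f$ minus a ridge sum. We maintain four properties.

**(A)** We have $|c|+|b|\le1$ and $|b|\le C\epsilon$. Also $|c^{(j)}|,|b^{(j)}|\le\lambda^{-j}$ for $1\le j\le s$.

**(B)** If $i$ is free at $x$, then $c_i(x)=b_i(x)=0$. On any arc of length $\lambda$, $c$ is non-zero in at most 5 blocks and $b$ in at most 3. At most 11 of the sets $K_Q$ meet the arc.

**(C)** Derivatives of $R$ of order $j$ are bounded by $\lambda^{-j}$ for $1\le j\le s$. Moreover,

$$|R(\mathbf x,\mathbf z(\mathbf x)+\mathbf u)|\le\rho$$

whenever $|\mathbf u|\le\lambda$ and each $u_p$ is supported on coordinates free at $x_p$.

**(D)** Each earlier stage $l$ has produced a matrix function $L_l$ and a field $\sum_j\alpha_{l,j}(f)F_{l,j}$ of size at most $2^{-l}$. The pair $(l,j)$ is *due* at stage $(l+j)^2-l$, and

$$\nabla_{\mathbf z}R(\mathbf x,\mathbf z(\mathbf x))=\sum\alpha_{l,j}(f)\,L_{k-1}\cdots L_{l+1}F_{l,j}(\mathbf x).\tag{3}$$

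The sum runs over the pairs with $k_0\le l<k$ that are due at stage $k$ or later.

At most one pair is due at any stage, and no pair $(l,j)$ is due before stage $l+2$.

### The Implementation Algorithm

Start at $k=k_0$ with $z=c=b=0$, all $K_Q$ empty, and $R=f$. Properties (A)–(D) hold. Each stage consists of the following steps.

**I. Input layer**

Write the term of eqn (3) that is due as

$$\alpha\,\beta(x_{p_0})\prod_{p\ne p_0}u_p(x_p),\qquad \alpha=\epsilon^{-3}\alpha_{l,j}(f).\tag{4}$$

If none is due, take all of these to be zero and $p_0=1$. Lemma 3 will show that:

- $|\beta|\le1$, and all factors have Lipschitz constants at most $1/\lambda$;
- $\beta_i(x)=0$ when $i$ is free at $x$;
- $\beta$ is supported on a set $I$ of at most 25 coordinates.

Put $u_{p_0}=1$, $\beta_0=-\beta\cdot z'$ and $w(x)=(x,z(x))$. In each multiplier bench, label coefficient channels as $h_{i,o}$, for $i\in I\cup\{0\}$ and $o\in\{0,\frac12\}$.

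**II. Hidden layer**

*II-1 Round the free coordinates.* Divide $\mathbb T$ into half-open arcs of length $\mu=\lambda^2$. In each arc reserve one subarc for every block, always in the same relative position. Choose these subarcs with lengths and mutual distances at least $\mu/C$.

Given a block $Q$, a closed set $K$ and $j\ge1$, there is a smooth cutoff that is 0 within distance $j\mu$ of $K$, is 1 at distance at least $(j+2)\mu$, and varies only on the subarcs of $Q$. To obtain it, give each gap between these subarcs the value 1 if its distance from $K$ is at least $(j+1)\mu$, and 0 otherwise. Interpolate with a fixed smooth profile.

A coordinate of $Q$ is locally constant off $K_Q$. Add to it the amount in $[0,2\ell)$ that brings it into $2\ell\mathbb Z$, multiplied by the cutoff for $K=K_Q$, $j=1$. Then add to each gate of a unit $U$ the number $\ell$, multiplied by that gate's cutoff for $K=K_U$, $j=4$. The result is as follows.

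(i) If $\operatorname{dist}(x,K_U)\le4\mu$, then by (B) one of the 12 gates of $U$ has its set $K_Q$ at distance at least $\lambda/2$ from $x$. Its value is in $2\ell\mathbb Z$. We say that $U$ is *shut* at $x$.

(ii) Otherwise the work block of $U$ is free and constant within distance $\mu$ of $x$, with values in $2\ell\mathbb Z$.

(iii) If $\operatorname{dist}(x,K_U)\ge6\mu$, all gates of $U$ have values in $\ell+2\ell\mathbb Z$. We say that $U$ is *open* at $x$.

By (B), we can assign to each arc of length $\mu$ a unit $U$ with $K_U$ at distance at least $\lambda/3$ from it. Let $\Omega_U$ be the union of the arcs assigned to $U$. A point $v\in\Omega_U$ of a grid $\eta\mathbb Z$ uses the bench of $U$ numbered $v/\eta$ modulo 5. We write $h''(v)$, $t_1(v)$, $d(v)$, and so on, for the corresponding coordinates.

*II-2 Load the multiplier.* Use the grid of mesh $\ell/100$. For each grid point $v$ and each $i\in I\cup\{0\}$, choose $o$ so that $w_i(v)/\ell+o$ is within $1/4$ of an integer $N_i$. Put $\gamma_{i,o}=(-1)^{N_i}\beta_i(v)$ for this $o$, and $\gamma_{i,o}=0$ for the other.

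Add $\epsilon\ell$ times the following functions to the multiplier bench of $v$:

$$\begin{aligned}
a_p&:\ u_p(v)\vartheta_v, & h'&:\ \omega_v\sum_{i,o}\gamma_{i,o}S(w_i(v)/\ell+o),\\
h_{i,o}&:\ \gamma_{i,o}\omega_v, & h''&:\ \ell^{-3/2}\omega_v\sum_{i\in I\cup\{0\}}\beta_i(v)\big(w_i(x)-w_i(v)\big).
\end{aligned}$$

Call the resulting curve $z^\circ$.

*II-3 Load the table.* Use the grid of mesh $\tau$, with windows $W_v=[v-\tau,v+\tau]$. A coordinate $i$ is *still* at $v$ if both of the following hold:

- $c_i$, $b_i$ and $(z^\circ_i)'$ vanish within distance $3\tau$ of $v$;
- $i$ is not a table channel or fast channel of a unit $U$ with $\operatorname{dist}(v,\Omega_U)\le3\ell$.

The 15 channels $t_1(v'),t_2(v'),t_3(v')$ with $|v'-v|\le2\tau$ are *slow* at $v$. Let $J_v$ consist of the still coordinates, the slow ones, and the fast channels $d(v),d^*(v)$.

Put $N=2^D$ and $\Pi=2\tau^2/N$. Give the sets $J$ of coordinates distinct numbers $\iota(J)\in\{0,\dots,N-1\}$. Let $T:\mathbb T\to\mathbb R^D$ be the sum over $v$ of the following contributions to the table bench of $v$:

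$$t_1:\ \kappa\varphi_v,\quad t_2:\ \kappa\omega_v,\quad t_3:\ \kappa\omega_v\frac{x-v}\tau,\quad y_0:\ \iota(J_v)\Pi\omega_v,\quad y_p:\ Y_{p,v}\omega_v.$$

Choose $Y_{p,v}\in[0,\Pi]$ so that, for each $\mathbf j\in\{0,\dots,(n+1)s\}^{nD}$, the numbers

$$y_{\mathbf v,\mathbf j}=\sum_p\big(Y_{p,v_p}+j_p\cdot z^\circ(v_p)\big)$$

belonging to distinct $\mathbf v=(v_1,\dots,v_n)$ are at least $\kappa^{1/2}$ apart modulo $\Pi$. This is possible because independent uniform choices fail with probability at most $C\tau^{-2n}\kappa^{1/2}/\Pi<1$.

*II-4 Separate the two motions.* Let $E(x)$ be the vector whose entry in the channel $d$ of each unit $U$ is a cutoff equal to 1 within distance $\ell$ of $\Omega_U$ and to 0 beyond $2\ell$. Its other entries are zero, and $|E^{(j)}|\le C\ell^{-j}$. Define $E^*$ in the same way for $d^*$.

With $\chi,\chi^*,\sigma,\sigma^*$ evaluated at $x/\rho$, put

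$$z^+=z^\circ+T+\int_x^{x+\rho\sigma}c+\int_x^{x+\rho\sigma^*}b+\epsilon\rho(\sigma E+\sigma^*E^*).$$

The integrals vanish in coordinates that are free within distance $\rho$ of $x$. Hence the gate values in (i) and (iii) persist. The values in (ii) change only by the listed additions to the channels.

Write $\tilde c=c(x+\rho\sigma)$ and $\tilde b=b(x+\rho\sigma^*)$. Then $(z^+)'=c^++b^+$, where

$$\begin{aligned}
c^+&=\chi\tilde c+\chi^*(\tilde b+\epsilon E^*),\\
b^+&=(z^\circ-z)'+T'+\epsilon(\chi-1)E-\epsilon E^*+\epsilon\rho\big(\sigma E'+\sigma^*(E^*)'\big).
\end{aligned}\tag{5}$$

Let $K_Q^+$ be the union of the windows $W_v$ such that some coordinate of $Q$ is not still at $v$. Define the matrix $L=L_k(x)$ by

$$L\beta=\beta-\sum_v\vartheta_v(x)\Big[\sum_{i\text{ still at }v}\beta_ie_i+\big(\beta\cdot(\tilde c/\epsilon+E)\big)e_{d(v)}+\big(\beta\cdot(\tilde b/\epsilon+E^*)\big)e_{d^*(v)}\Big].\tag{6}$$

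Nothing in Step II depends on $f$. The vectors $z^\circ-z$, $T$, $E$, $E^*$ and $b^+$ are supported on coordinates that were free at the start of the stage.

**III. Output layer**

*III-1 Form the multiplier.* If $\Psi(t+1)=-\Psi(t)$, let $\widehat\Psi$ be the unique $(n+1)$-fold primitive of $\Psi$ with the same property. For an $n$-tuple $\mathbf G$ of multiplier benches and a channel $h$ of $G_{p_0}$, put

$$[\Psi,y,h]_{\mathbf G}=(2\epsilon)^{-n-1}\Big(\mathcal M_{\mathbf G}\mathcal D_h\prod_p\mathcal D_{a_p}\widehat\Psi(\cdot/\ell)\Big)(y).$$

Here and below, a channel of $G_p$ used as a subscript stands for that coordinate of $z_p$. Define the ridge sum

$$H=\alpha\ell\sum_{\mathbf G}\Big\{\sum_{i,o}[S(\cdot+o),w_{p_0,i},h_{i,o}]_{\mathbf G}-[S_*,0,h']_{\mathbf G}-\ell^{1/2}[S_*,0,h'']_{\mathbf G}\Big\},$$

and put $R^\circ=R-H$.

*III-2 Form the local polynomials.* Return to the grid of mesh $\tau$. For $x\in W_v$ and $|u|\le\kappa$, put

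$$\zeta_v(x,u)=\kappa^{-1}\big(z^+(x)+u-z^\circ(v)\big)\big|_{J_v}\in[-3,3]^{J_v}.$$

When $u=0$, the still entries are zero, the fast entries are $\epsilon\rho\sigma/\kappa$ and $\epsilon\rho\sigma^*/\kappa$, and the slow entries are $T_i(x)/\kappa$.

In the definition of $T$, the contributions to $y_0,\dots,y_n$ are multiples of the contribution to $t_2$. Therefore $T(x)=T_v(\zeta_v(x,0))$ on $W_v$, for a linear map $T_v$ of the slow variables with norm $O(\tau^2)$.

Define $\Theta_v(\zeta)=(X,Z)$ on $[-3,3]^{J_v}$ by $X=v+\tau\zeta_{t_3(v)}$ and

$$\begin{aligned}Z={}&z^\circ(X)+T_v(\zeta)+\int_X^{X+\kappa\zeta_{d(v)}/\epsilon}c+\int_X^{X+\kappa\zeta_{d^*(v)}/\epsilon}b\\&+\kappa\zeta_{d(v)}E(X)+\kappa\zeta_{d^*(v)}E^*(X)+\kappa\sum_{i\text{ still at }v}\zeta_ie_i.\end{aligned}$$

If $u$ is supported on coordinates still at $v$, then

$$\Theta_v(\zeta_v(x,u))=(x,z^+(x)+u).\tag{7}$$

Let $V_{\mathbf v}=R^\circ\circ(\Theta_{v_1},\dots,\Theta_{v_n})$. Let $P_{\mathbf v}$ be its Taylor polynomial of degree $s-1$ at $\boldsymbol\zeta=0$.

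*III-3 Form the table.* Write

$$\frac{t^{ns}}{(ns)!}P_{\mathbf v}(\boldsymbol\zeta)=\sum_{\mathbf j}P_{\mathbf v,\mathbf j}(t+\mathbf j\cdot\boldsymbol\zeta),\tag{8}$$

where each $j_p$ is supported on $J_{v_p}$ and has entries in $\{0,\dots,(n+1)s\}$. The $P_{\mathbf v,\mathbf j}$ are polynomials in one variable, given by fixed linear maps of $P_{\mathbf v}$. This classical decomposition follows by interpolation in $\mathbf j$, which extracts every monomial of degree $e\le(n+1)s$ from the powers $(t+\mathbf j\cdot\boldsymbol\zeta)^e$.

Put $C_0=10n^2Ds$. Take an $n$-tuple $\mathbf G$ of table benches, an $n$-tuple $\mathbf J$ of coordinate sets, and $\mathbf j$ supported on $\mathbf J$. Define $\Phi=\Phi_{\mathbf G,\mathbf J,\mathbf j}$ by

$$\Phi(y_{\mathbf v,\mathbf j}+\kappa t)=\omega(t/C_0)P_{\mathbf v,\mathbf j}(t),\qquad|t|\le2C_0,$$

for every $\mathbf v$ with benches $\mathbf G$ and sets $(J_{v_p})=\mathbf J$. Extend it by $\Phi(y+\Pi)=\varpi_N\Phi(y)$, and by zero elsewhere. The separation in II-3 makes this consistent. Since $\ell/\tau^2$ is odd, $\Phi(y+\ell)=-\Phi(y)$.

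Define the ridge sum

$$\Sigma=\operatorname{Re}\sum_{\mathbf G,\mathbf J,\mathbf j}\Big(\mathcal M_{\mathbf G}\prod_p\big(\mathcal G^{N,\iota(J_p)}_{y_0(G_p)}\Delta^s_{t_1(G_p)}\big)\Phi_{\mathbf G,\mathbf J,\mathbf j}\Big)\Big(\sum_pz_{p,y_p(G_p)}+\mathbf j\cdot\mathbf z\Big).$$

Set $R^+=R-H-\Sigma$ and pass to stage $k+1$. ■

## 4. MATHEMATICAL ARGUMENTS AND PROOFS

Assume (A)–(D) at all stages up to $k$. The first lemma uses only the earlier stages, and it justifies Step I.

**LEMMA 3**

*Each atom in eqn (3) is bounded by $\epsilon^{-3}$, and is supported on one coordinate together with the 24 fast channels. The atom that is due vanishes on free coordinates, and its factors have Lipschitz constants at most $1/\lambda$. The coefficients in eqn (3) satisfy*

$$\epsilon^{-3}\sum|\alpha_{l,j}(f)|\le Ck^{-2}\epsilon^{n+2}.\tag{9}$$

*Proof*

Fix $x$ and consider a completed stage. Call $\beta\in\mathbb R^D$ *reduced* if it vanishes on the coordinates free at $x$. For any $\beta$, eqn (6) shows that $L\beta$ is reduced for the next stage and that $|L\beta|\le C|\beta|/\epsilon$. It also shows that $L$ creates new entries only in fast channels.

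Suppose that $\beta$ is reduced. Then $\beta\cdot E=\beta\cdot E^*=\beta\cdot b^+=0$. If $\vartheta_v(x)\ne0$, the vectors $c^+$ and $b^+$ vanish on the coordinates still at $v$. In the pair of channels $(d(v),d^*(v))$ they equal $(0,\epsilon\chi^*)$ and $(\epsilon(\chi-1),-\epsilon)$, respectively. Eqns (5) and (6) therefore give

$$L\beta\cdot c^+=\chi\,\beta\cdot\tilde c,\qquad L\beta\cdot(c^++b^+)=\beta\cdot(\tilde c+\tilde b).\tag{10}$$

The large factor $\chi^*$ has cancelled. Since $\beta$ is zero in $d(v)$ and $d^*(v)$, we also have

$$\epsilon|L\beta|\le\max\{\epsilon|\beta|,\ |\beta\cdot\tilde c|,\ |\beta\cdot\tilde b|\}.$$

Define

$$\mathcal N(\beta)=\max\{|\beta\cdot c|+|\beta\cdot(c+b)|,\ \epsilon|\beta|\}.$$

Both $|\tilde c-c|$ and $|\tilde b-b|$ are at most $\rho/\lambda$, and $0\le\chi\le1+C\delta$. Hence $\mathcal N^+(L\beta)\le(1+C\delta)\mathcal N(\beta)$ for reduced $\beta$. The product of these factors over all stages is bounded.

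After its first multiplication by a matrix $L_l$, $l<k$, an elementary atom is reduced and has $\mathcal N\le C/\epsilon_k$. At stage $k$ it is therefore bounded by $C\epsilon_k^{-2}\le\epsilon_k^{-3}$.

The due atom has been multiplied at least once, so it is reduced. Stage $l$ multiplies the sum of its supremum and its Lipschitz constant by at most $1/\rho_l$. Its index $j$ is at most $k$. Its Lipschitz constants are thus at most $Ck\prod_{k_0\le l<k}\rho_l^{-1}\le1/\lambda_k$.

Finally, all pairs in eqn (3) have $l+j>\sqrt k$, and

$$\sum_{l+j>\sqrt k}2^{-l}j^{-\nu}\le Ck^{-(\nu-1)/2}=Ck^{-2}\epsilon^{n+5}.\qquad ■$$

**LEMMA 4**

*Properties (A) and (B) hold at stage $k+1$. Moreover,*

$$|z^\circ-z|\le C\ell,\qquad|z^+-z^\circ|\le C\tau^2,\qquad c^+(x)=(1-g(x/\rho))c(x)+O(\delta).\tag{11}$$

*Proof*

By the choice of $\beta_0$, the sum in the contribution to $h''$ vanishes at $v$ together with its derivative. On the support of $\omega_v$, its $j$th derivative is therefore $O(\ell^{2-j}/\lambda)$. It follows that, for $0\le j\le s+1$,

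$$|(z^\circ-z)^{(j)}|\le C\ell\mu^{-j}+C\epsilon\ell^{1-j},\qquad|T^{(j)}|\le C\tau^{2-j}.$$

Thus $|b^+|\le C\epsilon^+$. This constant uses $|z'|\le1$ but not the constant in the bound for $b$, so it is the same at every stage.

Eqns (2) and (5) now give eqn (11). Summing over the stages gives $|c^+|\le C\sum_{l\ge k_0}l^{-2}\le1/2$. Derivatives of $c^+,b^+$ of order $j$ are $O(\rho^{-2j})$ for $1\le j\le s$. This proves (A).

An arc of length $\ell$ meets the reserved subarcs of at most one block. It comes within $3\ell$ of at most two sets $\Omega_U$. Hence $b^+$ involves at most 3 blocks on such an arc.

An arc of length $\lambda^+$ meets the support of at most one of $\chi(x/\rho)$ and $\chi^*(x/\rho)$. On it, $c^+$ therefore involves at most $\max\{5,3+2\}=5$ blocks. By the definition of still coordinates, at most $5+3+3=11$ of the sets $K^+_Q$ meet it. Finally, the entries of $c^+$ and $b^+$ in $Q$ vanish off $K_Q^+$. ■

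**LEMMA 5**

*(a) The cost of $H$ is at most $Ck^{-2}\epsilon$. Its derivatives of order $j\le s$ are bounded by $Ck^{-2}\epsilon\ell^{1-j}$.*

*(b) We have $H(\mathbf x,\mathbf z^\circ(\mathbf x)+\mathbf u)=0$ if the $p$th component of $\mathbf u$ is supported, for each $p$, on table channels of units $U$ with $\operatorname{dist}(x_p,K_U)\ge\lambda/4$.*

*(c) The field $\nabla_{\mathbf z}H(\mathbf x,\mathbf z^\circ(\mathbf x))$ is the sum of the due term (4), a field of size at most $\lambda^2$, and a field $\Gamma$ with $L\Gamma=0$.*

*Proof*

Part (a) follows from the definition of $H$ and eqn (9).

Call a multiplier channel *quiet* at $x$ if its unit is not shut at $x$ and its addition in II-2 is constant within distance $\ell/800$ of $x$. Call it *idle* if this constant is zero. A quiet channel $i$ is still at every table grid point within distance $\tau$ of $x$, so $L(x)e_i=0$. We may therefore put all gradient entries in quiet channels into $\Gamma$.

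Consider one bracket $[\Psi,y,h]_{\mathbf G}$ at $(\mathbf x,\mathbf z^\circ(\mathbf x))$. If the unit of some $G_p$ is shut at $x_p$, the bracket and its gradient vanish by Lemma 1.

Suppose instead that one of its $n+1$ difference channels is idle. The value of that channel is a period of $\widehat\Psi(\cdot/\ell)$. The bracket then vanishes on the whole hyperplane on which this coordinate is fixed. Its value is zero, and its gradient lies in a quiet channel.

In the remaining case, each $x_p$ is within $7/8$ of a mesh of a multiplier grid point $v_p$ with bench $G_p$. The units are open. The channels $h_{i,o}$ and $h'$ of $v=v_{p_0}$ are quiet.

Write each difference coordinate as its value in (ii) plus $\epsilon\ell$ times a hatted variable. The symmetric differences produce $\hat h\prod_p\hat a_p$ times a symmetric average of $\Psi$ over points within $C\epsilon$ of $y/\ell$. By the choice of $o$, and since $|w'|\le1$, the function $\Psi$ is affine there. Here we use that a coordinate $i\ge1$ with $\beta_i(v)\ne0$ is not free at $v$, so that $z_i^\circ=z_i$ within distance $\mu$ of $v$. The bracket thus agrees to first order with

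$$\hat h\,\Psi(y/\ell)\prod_p\hat a_p.$$

On the curve, the additions in II-2 give

$$\sum_{i,o}\hat h_{i,o}S(w_i/\ell+o)-\hat h'-\ell^{1/2}\hat h''=0.$$

Idle channels contribute zero to this identity. Hence $H$ vanishes on the curve. Apart from quiet channels, its gradient lies in component $p_0$ and equals

$$\alpha\prod_{p\ne p_0}\Big(\sum_v\vartheta_v(x_p)u_p(v)\Big)\sum_v\vartheta_v(x_{p_0})\Big(\beta(v)-\epsilon^{-1}\ell^{1/2}e_{h''(v)}\Big).$$

Each factor differs from the corresponding factor in eqn (4) by at most $\ell^{1/3}$. Telescope the difference of the products and divide the small factors by $\ell^{1/3}$. This gives a bounded number of elementary atoms, of total size at most $C\ell^{1/3}\le\lambda^2$. Part (c) follows.

For (b), a table channel $i$ enters $H$ only as the argument $w_{p_0,i}$. If it is displaced, then $\beta_i(v)=0$ at all nearby multiplier grid points. Every bracket with this argument therefore has a shut unit or an idle coefficient channel. Such a bracket vanishes for all values of $w_{p_0,i}$. ■

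From now on, $v$ belongs to the table grid.

**LEMMA 6**

*Perform Step III-3 with arbitrary real polynomials $P_{\mathbf v}$ of degree less than $s$ and coefficients bounded by $M$. The outer functions of $\Sigma$ have $j$th derivatives bounded by $CM\kappa^{-j}$ for $0\le j\le s$. For every $|\mathbf u|\le\kappa$,*

$$\Sigma(\mathbf z^+(\mathbf x)+\mathbf u)=\sum_{\mathbf v}P_{\mathbf v}(\boldsymbol\zeta)\prod_p\zeta_{p,t_1(v_p)}^s+O\big(M(|\mathbf u|/\kappa)^s\big).\tag{12}$$

*Here $\zeta_p=\zeta_{v_p}(x_p,u_p)$, and the sum runs over those $\mathbf v$ with all $\varphi_{v_p}(x_p)\ne0$.*

*Proof*

The derivative bounds follow from the disjointness of the intervals in III-3. The number of triples $(\mathbf G,\mathbf J,\mathbf j)$ depends only on $n$, so we may examine them one at a time.

If the unit of some $G_p$ is shut at $x_p$, Lemma 1 puts the summand into the error term. Otherwise, suppose that for some $p$ no grid point $v$ with bench $G_p$ has $\varphi_v(x_p)\ne0$. Then the coordinate $t_1(G_p)$ is within $|\mathbf u|$ of a period, and the operator $\Delta^s$ gives the same error bound.

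In the remaining case, $\mathbf G$ determines a unique $\mathbf v$ in the sum (12). All its units are open, and $\omega_{v_p}(x_p)=1$. By Lemma 1, up to the stated error, $\mathcal M_{\mathbf G}$ acts as the identity and the operators in the channels $y_0$ select $\mathbf J=(J_{v_p})$.

For this $\mathbf J$, the argument of $\Phi_{\mathbf G,\mathbf J,\mathbf j}$ equals

$$y_{\mathbf v,\mathbf j}+\kappa(t+\mathbf j\cdot\boldsymbol\zeta)$$

modulo a period, where $|t|\le n$ and $t$ does not depend on $\mathbf j$. This point and all its shifts by the operators $\Delta^s$ lie, modulo periods, where the cutoff in III-3 equals 1. Sum over $\mathbf j$ using eqn (8), and apply

$$\Delta_{h_1}\cdots\Delta_{h_{ns}}t^{ns}=(ns)!\,h_1\cdots h_{ns}.\qquad ■$$

**LEMMA 7**

*The table of the algorithm has cost at most $Ck^{-2}$, and (C) holds at stage $k+1$. Coefficients of monomials of $P_{\mathbf v}$ that contain no fast or still variable are $O(\rho)$.*

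*Proof*

For $1\le j\le s$, derivatives of $R^\circ$ of order $j$ are bounded by $\ell^{-j}$. Those of $\Theta_v$ are bounded by $C\ell(\tau/\ell)^j$. The latter bound gains a factor $\kappa/(\epsilon\tau)$ if at least one differentiation is in a fast or still variable.

By the chain rule, derivatives of $V_{\mathbf v}$ of order $j$ are bounded by $C(\tau/\ell)^j$, with the same gain. In particular,

$$\|V_{\mathbf v}-P_{\mathbf v}\|_{C^s}\le\ell^s.\tag{13}$$

We estimate three kinds of coefficients.

First, set the fast and still variables equal to zero. Then (C) and Lemma 5(b) give $|V_{\mathbf v}|\le\rho$ on the whole cube of slow variables. By eqn (13), the corresponding coefficients of $P_{\mathbf v}$ are $O(\rho)$.

Second, eqns (3), (9), (11) and Lemma 5(a) give $|\nabla_{\mathbf z}R^\circ|\le Ck^{-2}\epsilon$ on the curve $z^\circ$. Coefficients of degree one in a fast or still variable, with no other factor, are therefore $O(\kappa k^{-2})$.

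Third, all other coefficients are at most $C\kappa\tau/(\epsilon\ell^2)\le\kappa\ell$.

Lemma 6 thus applies with $M=C\kappa k^{-2}$. It gives the cost, and also the derivative bounds for $R^+$.

Now let $|\mathbf u|\le\lambda^+$, with each $u_p$ supported on coordinates free at $x_p$ at stage $k+1$. These coordinates are still at every relevant $v_p$. By eqn (7), each relevant value $V_{\mathbf v}(\boldsymbol\zeta)$ equals $R^\circ(\mathbf x,\mathbf z^+(\mathbf x)+\mathbf u)$. The weights in eqn (12) are $\prod_p\vartheta_{v_p}(x_p)$, and they sum to 1. Hence

$$|R^+(\mathbf x,\mathbf z^+(\mathbf x)+\mathbf u)|\le\ell^s+C(\lambda^+/\kappa)^s\le\lambda^s=\rho^+.\qquad ■$$

**LEMMA 8**

*Property (D) holds at stage $k+1$.*

*Proof*

Put $B(\mathbf x)=\nabla_{\mathbf z}R^\circ(\mathbf x,\mathbf z^+(\mathbf x))$. Differentiate eqn (12) at $\mathbf u=0$. At this point the still variables are zero and the fast variables are $O(\rho/\kappa)$.

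Consider first the derivatives in slow variables. By the coefficient bounds in the proof of Lemma 7, they form a sum of $O(\tau^{-n})$ elementary atoms with coefficients $O(\rho/\kappa)$. The factors are normalized monomials in $\zeta_{v_p}(x_p,0)$. Each contains a positive power of $\varphi_{v_p}$, so it extends by zero with Lipschitz constant $O(1/\rho)$. This field has size at most $C\tau^{-n\nu}\rho/\kappa\le\lambda^2$.

In the derivatives in still and fast variables, replace $P_{\mathbf v}$ by $V_{\mathbf v}$. By eqn (13) and Lemma 2, the error has size at most $C\tau^{-n\nu}\ell^s/\kappa\le\lambda^2$. By eqn (7), the corresponding derivatives of $V_{\mathbf v}/\kappa$ are

$$B_{p,i},\qquad B_p\cdot(\tilde c/\epsilon+E),\qquad B_p\cdot(\tilde b/\epsilon+E^*).$$

Comparison with eqn (6) shows that $\nabla_{\mathbf z}R^+(\mathbf x,\mathbf z^+(\mathbf x))-LB(\mathbf x)$ has size at most $C\lambda^2$.

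Next consider

$$G(\mathbf x,\mathbf y)=\nabla_{\mathbf z}R(\mathbf x,\mathbf z(\mathbf x)+\ell\mathbf y)-\nabla_{\mathbf z}R(\mathbf x,\mathbf z(\mathbf x)),\qquad|\mathbf y|\le C.$$

Its $C^{s_0}$ norm is at most $C\ell\lambda^{-s_0-2}=C\lambda^2$. Apply Lemma 2(c) with $y=(z^+-z)/\ell$. The same argument applies to $H$, with base curve $z^\circ$, displacement $\tau\mathbf y$ and bound $C\tau\ell^{-s_0-2}$. Up to a field of size $C\lambda^2$, therefore,

$$B(\mathbf x)=\nabla_{\mathbf z}R(\mathbf x,\mathbf z(\mathbf x))-\nabla_{\mathbf z}H(\mathbf x,\mathbf z^\circ(\mathbf x)).$$

Apply $L$, and use Lemma 5(c) and Lemma 2(b) with $M=C/\epsilon$. The due term cancels, $\Gamma$ is annihilated, and the other terms of eqn (3) are multiplied by $L$. What remains has size at most $C\lambda^2/\epsilon\le2^{-k}$. We take it as the field produced by stage $k$. ■

*Proof of Theorem 1*

Lemmas 3–8 show that the algorithm runs for all $k\ge k_0$. By eqn (11), the curves $z_k$ converge uniformly to a curve $z_\infty$, with $|z_\infty-z_k|\le C\ell_k$. By (A), this curve has Lipschitz constant at most 1.

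We show that it is differentiable at an arbitrary point $x$. Put $a_k=g_k(x/\rho_k)\in[0,1]$. By eqn (11),

$$|c_{k+1}(x)|\le(1-a_k)|c_k(x)|+Ck^{-2}.$$

Hence $\sum_ka_k|c_k(x)|<\infty$. Using eqn (11) again, we see that $c_k(x)$ converges.

Let $\lambda_{k+1}^2<|h|\le\lambda_k^2$. As $h\to0$, we have $\sup|z_\infty-z_{k+1}|=o(|h|)$. For $y$ between $x$ and $x+h$, property (A) and eqn (11) give, uniformly,

$$z_{k+1}'(y)=(1-g_k(y/\rho_k))c_k(x)+o(1).$$

Integrating and using eqn (2), we obtain

$$\left|\frac{z_\infty(x+h)-z_\infty(x)}h-c_k(x)\right|\le Ca_k|c_k(x)|+o(1)\longrightarrow0.$$

Thus $z_\infty'(x)$ exists.

All the ridge sums $H_k$ and $\Sigma_k$ use integer vectors from one finite set $\{\mathbf r^{(1)},\dots,\mathbf r^{(m)}\}$, which depends only on $n$. Put

$$\psi_{pq}(x)=r_p^{(q)}\cdot(x,z_\infty(x)).$$

These functions are independent of $f$, and are differentiable everywhere with bounded derivatives.

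By Lemmas 5 and 7, stage $k$ has cost $O(k^{-2})$. The outer functions belonging to each $\mathbf r^{(q)}$ therefore sum in $C^1(\mathbb R)$ to a function $\Phi_q$, linear and bounded in $f$. By (C),

$$|R_k(\mathbf x,\mathbf z_\infty(\mathbf x))|\le\rho_k+C\ell_k/\lambda_k\longrightarrow0.$$

This proves (a).

For (b), extend $f$ continuously to $\mathbb T^n$. Apply Lemma 6 at stage $k$ to the constant polynomials $P_{\mathbf v}=f(\mathbf v)$. The outer functions are bounded by $C\|f\|_\infty$, and

$$\Sigma(\mathbf z_\infty(\mathbf x))=\sum_{\mathbf v}f(\mathbf v)\prod_p\vartheta_{v_p}(x_p)+O\big(\|f\|_\infty\ell_{k+1}/\kappa_k\big).$$

For large $k$, this differs from $f$ by at most $\frac12\|f\|_\infty$. Repeat the argument with the difference. The resulting outer functions form uniformly convergent series. ■

## 5. NOTES ON THE FUNCTIONS $\Phi_q$

i) In Theorem 1(a), eqn (1) can be differentiated term by term at every point:

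$$\frac{\partial f}{\partial x_p}(\mathbf x)=\sum_{q=1}^m\Phi_q'(\xi_q(\mathbf x))\,\psi_{pq}'(x_p).$$

Any $C^1$ approximation of the outer functions therefore approximates both $f$ and its gradient uniformly.

ii) One outer function suffices. Add constants to the $\xi_q$ so that their ranges are disjoint compact intervals, and join the translated $\Phi_q$ with fixed smooth cutoffs.

iii) Theorem 1(a) requires $s\ge n$. The unit ball of $C^s(\mathcal E^n)$ has $\eta$-entropy of order $\eta^{-n/s}$ in the uniform norm. A bounded set of $m$-tuples of $C^1$ functions on an interval has entropy $O(\eta^{-1})$ (see Lorentz, 1966).

iv) Our $s$ is a large polynomial in $n$, and our $m$ is far above $2n+1$. The proof does not decide whether every $s>n$ suffices, whether $m=2n+1$ is possible, or whether the inner functions can be monotonic.

## 6. NOTES ON THE LIMITS OF DIFFERENTIABILITY OF $\Phi_q\circ\xi_q$

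We use the following case of the theorem of Vitushkin and Henkin (1967). *Given finitely many $C^1$ functions $u_q$ on the plane and a square, some polynomial is not of the form $\sum_qg_q\circ u_q$ on that square with continuous $g_q$.*

*Proof of Theorem 2*

(a) Start with an open ball in $\mathcal E^n$ and treat $q=1,\dots,m$ in turn. If every $C^1$ term $\Phi\circ\xi_q$ is constant on the current ball, keep that ball. Otherwise choose such a term $u_q=\Phi\circ\xi_q$ with non-zero gradient at a point of the ball. Near that point, $u_q$ is the first coordinate of a $C^1$ chart onto a box, so its level sets in the chart are connected.

Suppose that $\xi_q$ is not constant on one of these level sets. Then $\Phi$ is constant on a non-degenerate interval of its values. The preimage of the interior of this interval is a non-empty open subset of the chart on which $u_q$ is constant, which is impossible. Thus $\xi_q$ is a continuous function of $u_q$ in the chart. Pass to a smaller ball inside it.

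On the final ball, every sum of $C^1$ terms is a constant plus a sum of continuous functions of the fixed $u_q$. Restrict to a small square parallel to the $(x_1,x_2)$-plane, and extend the $u_q$ to that plane by a cutoff. Adjoin one constant function to account for the constant. The quoted theorem gives a polynomial that is not represented.

(b) Let $u=\Phi\circ\xi_q$ have finite partial derivatives everywhere, and let $y$ be interior to the range of $\xi_q$. A strictly increasing singular function has derivative $+\infty$ on a dense set, by de la Vallée Poussin's theorem. Since $n\ge2$, we can therefore choose $\mathbf x$ with

$$\xi_q(\mathbf x)=y,\qquad0<x_1<1,\qquad\psi_{1q}'(x_1)=+\infty.$$

Put $t=\psi_{1q}(x_1+h)-\psi_{1q}(x_1)$. The map $h\mapsto t$ is a homeomorphism near 0, and

$$\frac{\Phi(y+t)-\Phi(y)}t=\frac{u(x_1+h,x_2,\dots,x_n)-u(\mathbf x)}h\cdot\frac ht\longrightarrow0.$$

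So $\Phi'=0$ throughout the interior of the range, and $u$ is constant. ■

## MATHEMATICAL SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal E$, $\mathbb T$ | unit interval; circle $\mathbb R/10\mathbb Z$ |
| $\lambda\gg\mu\gg\ell\gg\tau\gg\kappa\gg\rho$ | scales of stage $k$ |
| $\delta$, $\epsilon$ | $k^{-2}$, $k^{-6}$ |
| $z$, $z^\circ$, $z^+$ | curve at the start of a stage, after II-2, and at the end |
| $c$, $b$ | the two parts of $z'$ |
| $K_Q$ | set outside which the block $Q$ is free |
| $\Omega_U$ | union of the arcs assigned to the unit $U$ |
| $J_v$ | coordinates read by the table at $v$ |
| $H$, $\Sigma$, $R$ | multiplier, table, remainder |
| $L$ | matrix that carries a gradient to the next stage |
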